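# An $n^{2/3}$ threshold for cross-validating rank-based canonical directions of Gaussian processes and their bounded scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust sieve estimators of the first functional canonical directions maximize Spearman's or Kendall's coefficient, and their dimension is chosen by leave-one-out cross-validation. We determine how many observations must be left out for this rule to penalize dimension. We consider centred Gaussian processes and their bounded scale mixtures, with a first canonical correlation separated from the second and from one. The estimators are exact maximizers over nested sieves whose dimensions and condition numbers are at most a small power of the sample size $n$. If the folds have at most $n^{2/3-\varepsilon}$ elements, then, with probability tending to one, deleting a fold moves the estimator by at most $n^{-2+\varepsilon}$ and cross-validation selects the largest candidate sieve. If the fold size lies between $n^{2/3+\varepsilon}$ and $n^{1-\varepsilon}$, cross-validation recovers an Akaike-type penalty and satisfies an oracle inequality with leading constant arbitrarily close to one. The main tool is an anti-concentration inequality for the near-maximizers of a rank criterion.

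*Key words:* Anti-concentration, Canonical correlation, Cross-validation, Functional data, Rank correlation, Sieves

*AMS Subject Classification:* MSC 62G35; MSC 62H20; MSC 62G09

## 1. Introduction

The canonical analysis of two random curves requires smoothing, since otherwise the sample correlation can be made equal to one (Leurgans et al. [14]). He et al. [12] projected the curves on finitely many basis functions and chose their number by cross-validation. Building on Alfons et al. [1], Alvarez et al. [2] obtained a robust procedure by replacing the Pearson correlation with another association measure. They recommended Spearman's coefficient and proposed to select the sieve that maximizes the association of the leave-one-out canonical variates. Their consistency theorem, like those of Boente and Kudraszow [4], concerns deterministic smoothing parameters, so it does not cover the data-driven estimator.

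There is an apparently good reason to trust the selection rule. For smooth criteria, Stone [20] showed that leave-one-out cross-validation subtracts an Akaike-type penalty from the fitted value. His argument rests on the fact that deleting an observation moves the estimator by its influence function divided by $n$. Rank criteria are step functions, but their maximizers, such as the regression estimators of Han [11] and Cavanagh and Sherman [6], are asymptotically linear with a smooth influence function; see Sherman [19] and, for increasing dimension, Fan et al. [9].

We prove that this reasoning fails, and we find the fold size $m$ at which it becomes valid. Our results concern exact maximizers of Spearman's or Kendall's coefficient for centred Gaussian processes and their bounded scale mixtures. They assume a separated first canonical correlation and nested sieves whose dimensions and condition numbers grow slowly.

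* When $m\ll n^{2/3}$, deleting a fold moves the estimator by about $n^{-2}$ at most, instead of the $\sqrt m/n$ predicted by the influence function. Cross-validation then selects the largest sieve with probability tending to one, even if the smallest one contains the true directions. The rule of [2] is the case $m=1$.
* When $n^{2/3}\ll m\ll n$, Stone's equivalence holds. The loss of the selected estimator is then nearly that of the best candidate, up to a term of order $\log n/n$.

For a fixed list of sieves, the threshold is located up to logarithmic factors.

The exponent has a simple heuristic explanation. Over a distance $t$, a rank criterion has rough fluctuations of size $\sqrt t/n$, which dominate its curvature $t^2$ when $t\ll n^{-2/3}$. This balance is of the type studied by Kim and Pollard [13], and it agrees with the bounds of order close to $n^{-1/6}$ that Subbotin [21] obtained for the normal approximation of rank estimators. The maximizer sits on a narrow peak, and it stays there until the smooth part of the criterion is shifted by about $n^{-2/3}$.

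Remainder bounds can show that deleting many observations is sufficient, as in the jackknife theory of Shao and Wu [18]. To show that it is necessary, one must prove that the highest peak stands above its competitors at every scale down to $n^{-2}$. Related results include the isolation lemma of Mulmuley et al. [16], for independent weights, and the inequalities of Belloni et al. [3], for Gaussian vectors. Neither applies here, since the $n^2$ terms of the criterion are generated by only $n$ observations. Our proof compares the maximum with that of a perturbed sample having the same law, a device familiar from Chatterjee [7]. The failure we describe also differs from the one in Shao [17], where leave-one-out cross-validation has Akaike's penalty and overfits with a probability that stays below one.

Section 2 introduces the model and Section 3 the estimators. Section 4 studies the effect of deleting observations, and Section 5 gives the consequences for cross-validation. Section 6 discusses the scope of the results. All proofs are given in the Appendix.

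## 2. Notation and Preliminaries

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a random element $(X,Y)$ of a product $\mathcal H_1\times\mathcal H_2$ of separable Hilbert spaces, with $n\ge3$. We write $P_J$ for the average over the observations with index in $J$, and $P_n$ for the average over the whole sample. The Euclidean norm is $|\cdot|$ and the $L^\nu$ norm is $\|\cdot\|_\nu$.

### 2.1. Association measures

For $w_j=(w_j',w_j'')\in\mathbb R^2$, let $h(w_1,w_2,w_3)$ be the symmetrization of one of the kernels
$$\operatorname{sgn}(w_1'-w_2')\operatorname{sgn}(w_1''-w_2''),\qquad 3\operatorname{sgn}(w_1'-w_2')\operatorname{sgn}(w_1''-w_3''),$$
with $\operatorname{sgn}0=0$. Then $\rho(Q)=\int h\,dQ^3$ is, respectively, Kendall's or Spearman's coefficient of the bivariate law $Q$. All our results hold for both.

On a sample without ties, $\rho$ is the usual sample coefficient times a factor depending only on the sample size. The normalized coefficients of [2] are odd increasing functions of $\rho$, so they lead to the same directions and the same selected sieve.

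### 2.2. The model

Fix an orthonormal basis of each space. For $r=(p,q)$, let $d=p+q$, and let $\mathcal H_{1,p}$ and $\mathcal H_{2,q}$ be the spans of the first $p$ and $q$ basis elements. Given $\gamma\in(0,1)$, we assume the following.

**C1** $(X,Y)=S\,(X_0,Y_0)$, where $(X_0,Y_0)$ is a centred Gaussian element and $S\in[\gamma,1/\gamma]$ is an independent random variable.

**C2** The first $p$ coefficients of $X_0$ and the first $q$ coefficients of $Y_0$ have nonsingular covariance matrices $\Gamma_{1,p}$ and $\Gamma_{2,q}$. Their canonical correlations satisfy $\kappa_1\le1-\gamma$ and $\kappa_1-\kappa_2\ge\gamma$, where $\kappa_2=0$ if $\min(p,q)=1$.

Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$.

Multiplying the coefficient vectors of $X$ and $Y$ by suitable nonsingular matrices $T_1$ and $T_2$, we obtain $x\in\mathbb R^p$ and $y\in\mathbb R^q$ such that, given $S$,
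$$z=(x,y)\sim N\left(0,\;S^2\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}\right),$$
where $B$ is the $p\times q$ diagonal matrix with entries $\kappa_1,\kappa_2,\dots$. A pair of directions $(u,v)$ in the sieve corresponds to the point $\theta=(a,b)$ of $\Theta=\{|a|=|b|=1\}$ such that $\langle u,X\rangle$ and $\langle v,Y\rangle$ are positive multiples of $a^\top x$ and $b^\top y$. Since $|a-a'|^2=2-2\operatorname{Corr}(\langle u,X_0\rangle,\langle u',X_0\rangle)$, distance in $\Theta$ measures the convergence in association used in [2].

Write $\theta z=(a^\top x,b^\top y)$. By the Gaussian orthant formula, the association of $\theta z$ is $\rho(\theta)=\varrho(a^\top Bb)$, where
$$\varrho(\kappa)=\frac2\pi\arcsin\kappa\qquad\text{or}\qquad\varrho(\kappa)=\frac6\pi\,E\arcsin\frac{\kappa S_1^2}{\{(S_1^2+S_2^2)(S_1^2+S_3^2)\}^{1/2}}$$
and the $S_j$ are independent copies of $S$. It is maximal at $\pm\theta_0$, where $\theta_0=(\mathbf e,\mathbf e)$ and $\mathbf e$ denotes a first coordinate vector.

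The influence function of $\rho$ at the law of $\theta z$ is
$$\varphi(w;\kappa)=3\{Eh(w,\theta z_2,\theta z_3)-\varrho(\kappa)\},\qquad\kappa=a^\top Bb.$$
Let $\varphi_1,\varphi_2$ be its partial derivatives in $w$, evaluated at $(\theta_0z;\kappa_1)$. The subscript $\perp$ indicates removal of the first coordinate, or of the first row and column. On the tangent space $\mathcal T=\{(a,b):a^\top\mathbf e=b^\top\mathbf e=0\}$, define
$$\psi(z)=(\varphi_1x_\perp,\varphi_2y_\perp),\qquad H=\varrho'(\kappa_1)\begin{pmatrix}\kappa_1I&-B_\perp\\-B_\perp^\top&\kappa_1I\end{pmatrix},\qquad\tau_r=E\,\psi^\top H^{-1}\psi .$$
The constant $\tau_r$ is Takeuchi's form of the Akaike penalty. By Lemma A.2, $c(d-2)\le\tau_r\le C(d-2)$.

## 3. The estimators

### 3.1. Sieve estimators

Let $\rho_J(\theta)$ be the association of the empirical law of $\{\theta z_i:i\in J\}$, and let $\hat\theta_J$ be any maximizer of $\rho_J$ on $\Theta$, with its sign chosen so that $\hat\theta_J^\top\theta_0\ge0$. For the whole sample we write $\rho_n$, $\hat\theta$ and $\hat\rho_r=\rho_n(\hat\theta)$. The corresponding unit vectors $(\hat\Phi_r,\hat\Psi_r)\in\mathcal H_{1,p}\times\mathcal H_{2,q}$ are the sieve estimators of [2].

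Let $\rho_1$ be the supremum of the population association over all directions in $\mathcal H_1\times\mathcal H_2$. The loss of the estimator is $\mathcal L_r=\rho_1-\rho(\hat\theta)$. Put
$$R_r=\rho_1-\rho(\theta_0)+\frac{\tau_r}{2n},\qquad e_r=\Big(\frac{R_r\log n}{n}\Big)^{1/2}+\frac{\log n}n .$$
The following preliminary result is in the spirit of [9, 19, 21].

**Proposition 3.1.** *Assume C1 and C2. There is $C$ such that, if $\Lambda\ge d\log n$, $\Lambda^C\le n$ and $|J|\ge n/2$, the following hold with probability at least $1-Cn^{-10}$.*

*(a) If $\theta\in\Theta$, $\theta^\top\theta_0\ge0$ and $\epsilon=\rho_J(\hat\theta_J)-\rho_J(\theta)\le1/n$, then*
$$|\theta-\theta_0-H^{-1}P_J\psi|\le\Lambda^C(\sqrt\epsilon+n^{-2/3}).$$

*(b) $|\mathcal L_r-R_r|\le Ce_r$ and $|\hat\rho_r-\rho_n(\theta_0)-\tau_r/(2n)|\le Ce_r$.*

### 3.2. Selection of the smoothing parameters

Split the indices, independently of the data, into $K\ge2$ folds $I_1,\dots,I_K$ of size $m=n/K$. Let $(\hat\Phi_r^{(-k)},\hat\Psi_r^{(-k)})$ be the unit-norm estimators computed without $I_k$, with their common sign chosen so that $\langle\hat\Phi_r^{(-k)},\hat\Phi_r\rangle\ge0$. Let $CV_r$ be the association of the empirical law of the $n$ pairs
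$$\big(\langle\hat\Phi_r^{(-k)},X_i\rangle,\ \langle\hat\Psi_r^{(-k)},Y_i\rangle\big),\qquad i\in I_k,\quad1\le k\le K.$$
The selected sieve $\hat r$ is any maximizer of $CV_r^2$ over a set $\mathcal R$ of candidates. For $m=1$ this is the criterion in Section 3.3 of [2]. The set $\mathcal R$ may depend on $n$, subject to the following condition.

**C3** Every $r\in\mathcal R$ satisfies C2, and some $r^*=(p^*,q^*)\in\mathcal R$ has $p\le p^*$ and $q\le q^*$ for all $(p,q)\in\mathcal R$.

## 4. The effect of deleting observations

From now on, $\lambda=m/n^{2/3}$ and $\hat\theta^{(-k)}=\hat\theta_{I_k^c}$.

**Theorem 4.1.** *Assume C1 and C2, and let $\Lambda\ge d\log n$. For every $A\ge1$ and every choice of maximizers,*
$$\Pr\Big(\max_{1\le k\le K}|\hat\theta^{(-k)}-\hat\theta|>\frac A{n^2}\Big)\le\Lambda^C\big(\lambda^{1/2}+A^{-1/2}\big).$$

**Remark 4.1.** Fix a sieve with $d\ge3$. By Proposition 3.1, $\hat\theta^{(-k)}-\hat\theta$ equals $H^{-1}(P_{I_k^c}-P_n)\psi$ up to an error of at most $\Lambda^Cn^{-2/3}$. This linear term has exact order $\sqrt m/n$. Hence, up to logarithmic factors, the displacement jumps from at most $n^{-2}$ to at least $n^{-2/3}$ as $m$ crosses $n^{2/3}$.

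Theorem 4.1 is derived from the next result, which makes no reference to a population maximizer.

**Theorem 4.2.** *Let $x_i\sim N(\mu_i,\Sigma_i)$, $1\le i\le n$, be independent vectors in $\mathbb R^p$, $p\ge2$. Assume that the eigenvalues of each $\Sigma_i$ lie in $[\gamma,1/\gamma]$ and that $n^{-1}\sum_i(a^\top\mu_i)^2\le1/\gamma$ for all unit vectors $a$. Let $\Lambda\ge p\log n$. Let $\Omega$ be a set of at most $e^\Lambda$ antisymmetric $n\times n$ arrays with entries in $[-3,3]$, each row of which has at least $n/2$ entries of modulus at least $1/2$. Define*
$$F(a,\omega)=\sum_{i,j}\omega_{ij}\operatorname{sgn}\{a^\top(x_i-x_j)\},\qquad|a|=1,\quad\omega\in\Omega .$$
*Let $0<t\le n^{-1/3}$ and $\eta>0$. The probability that $F\ge\max F-\eta n\sqrt t$ at two points $(a,\omega)$ and $(a',\omega')$ with $\min_\pm|a\pm a'|\ge t$ is at most*
$$\Lambda^C\Big(\eta+\frac1{\sqrt n}+\frac1{n\sqrt t}\Big).$$

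**Remark 4.2.** The quantity $n\sqrt t$ is the natural size of the rough fluctuations of $F$ over a distance $t$. The theorem says that the maximum beats all competitors at distance $t$ or more by nearly that margin. When $\Omega$ consists of the signs of the differences of continuous scalar responses, $F$ is equivalent to Han's criterion. The theorem therefore applies to that criterion if the covariates, given the responses, satisfy the stated normality conditions.

## 5. Behaviour of the cross-validation criterion

In this section, with $\operatorname{cond}$ denoting the condition number,
$$\Lambda=\max\{p^*+q^*,\ \operatorname{cond}\Gamma_{1,p^*},\ \operatorname{cond}\Gamma_{2,q^*}\}\,\log n .$$

**Theorem 5.1.** *Assume C1 and C3. With probability at least $1-\Lambda^C\lambda^{1/2}$,*
$$\max_{r\in\mathcal R}|CV_r-\hat\rho_r|\le\Lambda^Cn^{-4/3}.$$
*Moreover, $\Pr(\hat r\ne r^*)\le\Lambda^C(\lambda^{1/2}+n^{-1/6})$.*

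**Theorem 5.2.** *Assume C1 and C3. There is $C$ such that, if $m\ge n^{2/3}$ and $\Lambda^C\le n$, the following hold with probability at least $1-1/n$.*

*(a) For every $r\in\mathcal R$,*
$$\Big|CV_r-\Big(\hat\rho_r-\frac{\tau_r}n\Big)\Big|\le\frac{\Lambda^C}n\big(\lambda^{-1/2}+K^{-1/2}\big).$$

*(b) If in addition $\min(\lambda,K)\ge\Lambda^{2C}$, then for every $\epsilon\in(0,1)$,*
$$\mathcal L_{\hat r}\le(1+\epsilon)\min_{r\in\mathcal R}\mathcal L_r+\frac{C\log n}{\epsilon n}.$$

**Remark 5.1.** Fix $\varepsilon>0$, and suppose that $\Lambda$ is at most a sufficiently small power of $n$, depending on $\varepsilon$ and $\gamma$. Then, in probability and uniformly over $\mathcal R$,
$$n(\hat\rho_r-CV_r)=\begin{cases}o(1),&m\le n^{2/3-\varepsilon},\\ \tau_r+o(1),&n^{2/3+\varepsilon}\le m\le n^{1-\varepsilon}.\end{cases}$$
The bound in Theorem 5.2(a) is smallest with about $n^{1/6}$ folds. Part (b) is an optimality property of the kind proved by Li [15] for linear smoothers.

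**Remark 5.2.** The cost of leave-one-out selection can be a power of $n$. Let the $j$th coefficients of $X$ and $Y$ form independent centred normal pairs with variances $j^{-2}$ and correlations $0.7,0.3,0.1,0,0,\dots$. Take $\mathcal R=\{(p,p):3\le p\le n^\alpha\}$ with $\alpha>0$ small. Every candidate contains the true directions. By Theorem 5.1 and Proposition 3.1(b), the leave-one-out rule has loss of exact order $n^{\alpha-1}$, with probability tending to one. With about $n^{1/6}$ folds, the loss is $O_P(\log n/n)$.

## 6. Concluding remarks

Under C1 to C3, and for slowly growing sieves, rank-based canonical directions are asymptotically linear with a smooth influence function. Yet they barely react to the deletion of far fewer than $n^{2/3}$ observations. Leave-one-out cross-validation therefore inherits the optimism of the fitted association. The remedy keeps the same criterion and uses a number of folds that is large but well below $n^{1/3}$, which also needs far fewer refits.

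The results have several limits. They concern exact maximizers, fixed bases and uncontaminated samples. We have not optimized the powers of $\Lambda$, and we do not describe the window $m\asymp n^{2/3}$. The bounds are informative only for large $n$. They do not conflict with the small dimensions selected in the simulations of [2], which use $n=100$ and an approximate optimizer.

## Appendix: Proofs

### A.1. Conventions and moment inequalities

We may assume that $\Lambda^{C'}\le n$ for any fixed $C'$, since this is either a hypothesis or the asserted probability bound is otherwise trivial. Put $\nu=C_0\Lambda$, with $C_0$ large.

We write $U\prec V$, or $U=O_\prec(V)$, if, with probability at least $1-Cn^{-10}$, the bound $|U|\le\Lambda^CV$ holds simultaneously for all the directions and distances involved. Index sets and sieves are fixed in this notation, and we use at most $Cn^4$ combinations of them. By Markov's inequality, bounds $\|U\|_\nu\le\Lambda^CV$ on a family of size $e^{C\Lambda}$ imply $U\prec V$ on that family. This applies to nets of mesh $n^{-3}$.

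Let $\xi_1,\dots,\xi_n$ be independent. Besides Rosenthal's inequality, we use two published results.

**(M1)** (Giné et al. [10, Proposition 2.4], with the decoupling inequality of de la Peña [8].) Let $\mathbf i$ range over $k$-tuples of distinct indices, $k\le3$. If each $f_{\mathbf i}(\xi_{i_1},\dots,\xi_{i_k})$ has mean zero in every argument, then
$$E\Big|\sum_{\mathbf i}f_{\mathbf i}\Big|^\nu\le(C\nu^k)^\nu\sum_{A\subset\{1,\dots,k\}}\sum_{\mathbf i_A}E\Big\{\sum_{\mathbf i_{A^c}}E(f_{\mathbf i}^2\mid\xi_{\mathbf i_A})\Big\}^{\nu/2}.$$

**(M2)** (Boucheron et al. [5, Theorem 2], with Jensen's inequality.) Let $U$ be a function of the $\xi_l$, and let $U^{(l)}$ result from replacing $\xi_l$ by an independent copy. Then
$$\|U-EU\|_\nu\le C\sqrt\nu\,\Big\|\sum_l(U-U^{(l)})^2\Big\|_{\nu/2}^{1/2}.$$

Denote the Hájek projection by $\Pi U=EU+\sum_l\{E(U\mid\xi_l)-EU\}$. Given nonempty index sets $J_1,J_2,J_3$, let $N$ be the product of their two smallest cardinalities.

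**Lemma A.1.** *Let $U$ be the average of $f_{\mathbf i}(\xi_{i_1},\xi_{i_2},\xi_{i_3})$ over $\mathbf i\in J_1\times J_2\times J_3$. If $|f_{\mathbf i}|\le1$ and $\|E(|f_{\mathbf i}|\mid\xi_l)\|_\nu\le t$ for all $\mathbf i$ and $l$, then*
$$\|U-\Pi U\|_\nu\le C\nu^3\big(\sqrt{t/N}+1/N\big),\qquad\|U\|_\nu\le C\nu^3(t+1/N).$$

*Proof.* Take the Hoeffding decomposition of each $f_{\mathbf i}$ in its distinct variables. Every component is bounded by $C$, and its conditional second moment given one variable has $L^\nu$ norm at most $Ct$. Averages of components have the same properties.

Assign each second-order component to one pair of positions $(s,s')$ carrying its two indices, and average over the remaining index. With $N'=|J_s||J_{s'}|\ge N$, (M1) and $n^{1/\nu}\le e$ bound the contribution of this pair by $C\nu^2(\sqrt{N't}+1)/N'$.

With $n'=\max_s|J_s|$, (M1) bounds the third-order part by $C\nu^3(\sqrt{Nn't}+\sqrt{n'})/(Nn')$. This proves the first inequality. The second follows from $\|\Pi f_{\mathbf i}\|_\nu\le7t$. ∎

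### A.2. Expansions of the criterion

Let $\Theta^+=\{1/2\le|a|,|b|\le2\}$. For $\boldsymbol\theta=(\theta_1,\theta_2,\theta_3)\in(\Theta^+)^3$, put
$$g(z;\boldsymbol\theta)=Eh(\theta_1z,\theta_2z_2,\theta_3z_3),\qquad\bar g(\boldsymbol\theta)=Eg(z_1;\boldsymbol\theta),\qquad g^\circ=g-\bar g .$$
The density $f_\theta$ of $\theta z$ is a mixture of normal densities whose covariance eigenvalues lie in $[c,C]$. Since $h$ is translation invariant,
$$g(z;\boldsymbol\theta)=\iint h(0,w_2,w_3)\,f_{\theta_2}(\theta_1z+w_2)\,f_{\theta_3}(\theta_1z+w_3)\,dw_2\,dw_3 .$$
Differentiating under the integral shows that $\varphi(w;\kappa)$ has bounded first derivatives for $|\kappa|\le1-\gamma$. It also shows that the derivatives of $g$ in $\boldsymbol\theta$ of order $j\le4$ are bounded by $C(1+|z|)^j$. Rosenthal's inequality on a net then gives
$$P_J\nabla^jg^\circ(\cdot;\boldsymbol\theta)\prec|J|^{-1/2},\qquad0\le j\le3.\tag{1}$$
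Write $\varphi_\theta=3g^\circ(\cdot;\theta,\theta,\theta)$. On $\Theta$ we have $\varphi_\theta(z)=\varphi(\theta z;a^\top Bb)$. Since $a^\top Bb$ is stationary on $\Theta$ at $\theta_0$, the tangential gradient of $\varphi_\theta$ at $\theta_0$ is $\psi$.

**Lemma A.2.** *If $\theta\in\Theta$ and $\theta^\top\theta_0\ge0$, then $\rho(\theta_0)-\rho(\theta)\ge c|\theta-\theta_0|^2$. Given $(S,\theta_0z)$, the vector $\psi$ is centred normal with covariance at most $CI$. The eigenvalues of $H$ and of $\Sigma=E\psi\psi^\top$ lie in $[c,C]$.*

*Proof.* The quadratic form $2a^\top Bb$ has top eigenvalue $\kappa_1$, with eigenvector $\theta_0$, and its other eigenvalues are at most $\kappa_2$. Hence $\kappa_1-a^\top Bb\ge\gamma|\theta-\theta_0|^2/4$. Since $c\le\varrho'\le C$ on $[-1+\gamma,1-\gamma]$, this gives the first claim. The bounds on $H$ follow from the same facts.

Given $(S,\theta_0z)$, the vector $(x_\perp,y_\perp)$ is centred normal with covariance eigenvalues in $[c,C]$, while $\varphi_1$ and $\varphi_2$ are fixed and bounded. It remains to show that $E\varphi_j^2\ge c$.

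As $L\to\infty$, the difference $\varphi((L,s);\kappa)-\varphi((-L,s);\kappa)$ tends to $4$ for Kendall's kernel and to $6$ for Spearman's. The convergence is uniform in $s\ge L$ and over the model. So the difference exceeds one for some $L=L(\gamma)$. The density of $\theta_0z$ is bounded below on $[-L,L]\times[L,L+1]$, and the Cauchy–Schwarz inequality gives $E\varphi_1^2\ge c$. The same holds for $\varphi_2$ by symmetry. ∎

Let $J_1,J_2,J_3$ be pairwise equal or disjoint. Call $\boldsymbol\theta$ admissible if $\theta_s=\theta_{s'}$ whenever $J_s=J_{s'}$. Let $V(\boldsymbol\theta)$ be the average of $h(\theta_1z_{i_1},\theta_2z_{i_2},\theta_3z_{i_3})$ over $J_1\times J_2\times J_3$. With $\boldsymbol\theta^s$ obtained by moving $\theta_s$ to the first place, put
$$M(\boldsymbol\theta)=\bar g(\boldsymbol\theta)+\sum_{s=1}^3P_{J_s}g^\circ(\cdot;\boldsymbol\theta^s),\qquad D=V-M.$$

**Lemma A.3.** *(a) For admissible triples with $\max_s|\theta_s-\theta_s'|\le t$,*
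$$D(\boldsymbol\theta)-D(\boldsymbol\theta')\prec\sqrt{t/N}+1/N.$$
*(b) If $\theta\in\Theta$ and $|\theta^{(i)}-\theta|\le t$ for all $i\le n$, then the association of the sample $\{\theta^{(i)}z_i\}$ is $\rho_n(\theta)+O_\prec(t+n^{-2})$.*

*Proof.* We may assume $n^{-2}\le t\le C$. Let $\chi_{\mathbf i}(\boldsymbol\theta,t)$ indicate that, for some $s,s'$ with $i_s\ne i_{s'}$, a coordinate of $\theta_sz_{i_s}-\theta_{s'}z_{i_{s'}}$ has modulus at most $t(|z_{i_s}|+|z_{i_{s'}}|)$. When $\chi_{\mathbf i}=0$, the changes of direction in (a) and (b) leave the kernel unchanged.

Projections have bounded densities and $\Pr(|z|>\Lambda^C)\le n^{-2}$, so $E(\chi_{\mathbf i}\mid z_l)\le\Lambda^Ct(1+|z_l|)$. By Lemma A.1, the average of the $\chi_{\mathbf i}$ is $O_\prec(t+1/N)$ for dyadic $t$ and for $\boldsymbol\theta$ in an $n^{-3}$-net of admissible triples. This extends to all $\boldsymbol\theta$ and $t$, because $\chi_{\mathbf i}(\boldsymbol\theta,t)\le\chi_{\mathbf i}(\bar{\boldsymbol\theta},2t)$ for the nearest net point $\bar{\boldsymbol\theta}$. This proves (b). Together with the smoothness of $M$, it also reduces (a) to net points.

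For net points, Lemma A.1 bounds the difference between $V(\boldsymbol\theta)-V(\boldsymbol\theta')$ and its Hájek projection. That projection differs from $M(\boldsymbol\theta)-M(\boldsymbol\theta')$ only through triples with a repeated index. Their proportion is at most $3/\sqrt N$, and each contributes at most $\Lambda^Ct$ in $L^\nu$. ∎

Taking $J_1=J_2=J_3=J$ with $|J|\ge n/2$, we obtain
$$\rho_J(\theta)=\rho(\theta)+P_J\varphi_\theta+D_J(\theta),\qquad D_J(\theta)-D_J(\theta')\prec\frac{|\theta-\theta'|^{1/2}}n+\frac1{n^2}.\tag{2}$$

**Lemma A.4.** *Let $|I|=m\le n/2$ and $J=I^c$. For $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le t$,*
$$(\rho_J-\rho_n)(\theta)-(\rho_J-\rho_n)(\theta')\prec\frac{t\sqrt m}n+\Big(\frac{mt}{n^3}\Big)^{1/2}+\frac1{n^2}.$$

*Proof.* Since $P_J-P_n=(m/n)(P_J-P_I)$, the linear terms in (2) contribute $O_\prec(t\sqrt m/n)$, by (1).

The full-sample remainder $D_n$ is the weighted mean of the remainders of the eight blocks with $J_s\in\{I,J\}$, with weights $\prod_s|J_s|/n^3$. A block involving $I$ has $N\le mn$ and weight at most $N/n^2$. By Lemma A.3(a), it contributes $O_\prec\{(\sqrt{mnt}+1)/n^2\}$. The remaining block has remainder $D_J$ and weight $1-O(m/n)$. Its contribution to the increment of $D_J-D_n$ is thus $O_\prec\{(m/n)(\sqrt t/n+n^{-2})\}$, which is within the stated bound. ∎

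**Proof of Proposition 3.1.** Let $\theta$ be as in (a), so that $\rho_J(\theta)\ge\rho_J(\theta_0)-1/n$. Lemma A.2, (1) and (2) give $|\theta-\theta_0|^2\prec n^{-1/2}|\theta-\theta_0|+1/n$. Hence $|\theta-\theta_0|\prec n^{-1/2}$.

Near $\theta_0$, parametrize $\Theta$ by the projection $\vartheta$ on $\mathcal T$, so that $\theta=\theta_0+\vartheta+O(|\vartheta|^2)$. For $|\vartheta|\prec n^{-1/2}$, Taylor's formula and (1) give
$$\rho(\theta)=\rho(\theta_0)-\tfrac12\vartheta^\top H\vartheta+O_\prec(n^{-3/2}),\qquad P_J(\varphi_\theta-\varphi_{\theta_0})=\vartheta^\top P_J\psi+O_\prec(n^{-3/2}).\tag{3}$$
Compare $\theta$ with the point whose parameter is $H^{-1}P_J\psi$. With $t=|\vartheta-H^{-1}P_J\psi|$, (2) and (3) yield $t^2\prec\epsilon+\sqrt t/n+n^{-3/2}$. This proves (a).

Let $Q_r=(P_n\psi)^\top H^{-1}P_n\psi$. By (a), (2) and (3), both $\hat\rho_r-\rho_n(\theta_0)$ and $\rho(\theta_0)-\rho(\hat\theta)$ equal $Q_r/2+O_\prec(n^{-7/6})$.

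Given all the $(S_i,\theta_0z_i)$, the vector $\sqrt nP_n\psi$ is $N(0,\hat\Sigma)$. The matrix $\hat\Sigma$ is a linear combination of three fixed matrices of norm at most one, whose coefficients are the averages of the bounded variables $S^2\varphi_1^2$, $S^2\varphi_2^2$ and $S^2\varphi_1\varphi_2$. With the required probability, Hoeffding's inequality gives $\|\hat\Sigma-\Sigma\|\le C(\log n/n)^{1/2}$. Bernstein's inequality for weighted chi-square variables then gives
$$|nQ_r-\tau_r|\le C\{\sqrt{(d-2)\log n}+\log n\}.$$
Since $d-2\le CnR_r$, part (b) follows. ∎

### A.3. Proof of Theorem 4.2

We perturb the sample without changing its law. The perturbation barely changes the conditional mean of $F$, but it creates much larger fluctuations. A near-tie would therefore raise the expected maximum, which must stay the same.

Enlarging $\eta$, we assume $\eta\ge n^{-1/2}+1/(n\sqrt t)$ and prove the bound $\Lambda^C\eta$. We may also assume $\eta\le\Lambda^{-C'}$ for any fixed $C'$. Then $t\ge n^{-2}$, $\sqrt t\le\eta^{1/3}$ and $\sigma:=\eta n\sqrt t\ge1$.

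*Step 1: discretization.* Let $\mathcal A$ be an $n^{-3}$-net of the unit sphere, of size at most $e^{C\Lambda}$. With probability at least $1-Cn^{-10}$, all $|x_i-x_j|$ are at most $n$. Replacing $a$ by its nearest net point $\bar a$ then affects only the pairs $i\ne j$ with $|\bar a^\top(x_i-x_j)|\le n^{-2}$. By Lemma A.1, there are $O_\prec(1)$ such pairs.

Let $(\hat a,\hat\omega)$ maximize $F$ on $\mathcal A\times\Omega$. By the triangle inequality, it suffices to bound the probability of the event $\mathcal E$ that some $(a',\omega')\in\mathcal A\times\Omega$ satisfies
$$\min_\pm|a'\pm\hat a|\ge t/3,\qquad F(a',\omega')\ge F(\hat a,\hat\omega)-\Lambda^{C_1}\sigma .$$
From now on, maxima are taken over $\mathcal A\times\Omega$.

*Step 2: the perturbation and its drift.* Let $\delta=c_0t$, with $c_0$ small, and let $\pi_0\le1/48$. Independently for each $i$, draw $\zeta_i$ uniformly on the unit sphere and, with probability $\pi_0$, propose the move $x_i\mapsto x_i+\delta\zeta_i$. Accept it with the Metropolis probability $A_i(\zeta_i)$, the minimum of one and the ratio of the $N(\mu_i,\Sigma_i)$ densities at the new and old points.

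The resulting sample $(x_i^*)$ has the same law as $(x_i)$. Let $F^*$ be its criterion, and let $E^*$ denote expectation given $(x_i)$.

We have $1-A_i\le C\delta(1+|x_i-\mu_i|)$ and $E\zeta_i=0$. Thus, if $f$ has first and second derivatives bounded by $C$,
$$|E^*f(x_i^*)-f(x_i)|\le C\pi_0\delta^2(1+|x_i-\mu_i|).\tag{4}$$
At a given $(a,\omega)$, write $E^*F^*-F=\sum_{i\ne j}\omega_{ij}\ell_{ij}(x_i,x_j)$. Here $E\ell_{ij}=0$ and
$$|\ell_{ij}|\le4\pi_0\,\mathbb 1\{|a^\top(x_i-x_j)|\le2\delta\}.$$
The function $E(\ell_{ij}\mid x_i)$ is bounded by (4), applied to $f(x)=E\operatorname{sgn}\{a^\top(x-x_j)\}$, and likewise for $E(\ell_{ij}\mid x_j)$. By Rosenthal's inequality, the Hájek projection of the sum is $O_\prec(\pi_0\delta^2n^{3/2})$. By Lemma A.1, the rest is $O_\prec\{\pi_0(n\sqrt\delta+1)\}$. Since $n^{-2}\le t\le n^{-1/3}$, with probability at least $1-Cn^{-10}$,
$$\max|E^*F^*-F|\le\beta:=\Lambda^{C_2}\pi_0n\sqrt t.\tag{5}$$

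*Step 3: single moves have a large effect.* Fix $(a,\omega)$ and $(a',\omega')$ with $\min_\pm|a\pm a'|\ge t/3$, and put
$$f_{ij}(x,x')=\omega'_{ij}\operatorname{sgn}\{a'^\top(x-x')\}-\omega_{ij}\operatorname{sgn}\{a^\top(x-x')\}.$$
For a unit vector $\zeta$, define
$$k_{ij}(\zeta)=E^*\{f_{ij}(x_i+\delta\zeta,x_j^*)-f_{ij}(x_i,x_j^*)\},\qquad g_i(\zeta)=\sum_{j\ne i}k_{ij}(\zeta).$$
Then $|k_{ij}|\le12\chi_{ij}$, where $\chi_{ij}$ indicates that $|a^\top(x_i-x_j)|\le2\delta$ or $|a'^\top(x_i-x_j)|\le2\delta$. With $s^2=1+n\delta$, let
$$\mathcal Q=\sum_iE^*\big[A_i(\zeta_i)\min\{g_i(\zeta_i)^2,s^2\}\big].$$
We claim that, with probability at least $1-Cn^{-10}$, simultaneously for all such pairs in $\mathcal A\times\Omega$,
$$\mathcal Q\ge cn^2\delta/\sqrt p.\tag{6}$$

We first bound $E\mathcal Q$ from below. Call $i$ central if $(a^\top\mu_i)^2\le8/\gamma$. At most $n/8$ indices are not central. For central $i$, with probability at least $c$,
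$$|a^\top x_i|\le C,\qquad|a^\top\zeta_i|\ge(2p)^{-1/2},\qquad A_i(\zeta_i)\ge1/2.$$
Condition on such a value of $(x_i,\zeta_i)$. The variables $k_{ij}$, $j\ne i$, are then independent. At least $n/4$ indices $j$ are central and have $|\omega_{ij}|\ge1/2$. Fix one of them.

With probability at least $c\delta/\sqrt p$, the value $a^\top x_j$ lies strictly between $a^\top x_i$ and $a^\top(x_i+\delta\zeta_i)$. Given $a^\top x_j$, the variable $a'^\top x_j$ is normal with standard deviation at least $\sqrt\gamma\,t/5$. If $c_0$ is small, it is therefore farther than $\delta$ from $a'^\top x_i$ with conditional probability at least $1/2$. When both events occur,
$$|f_{ij}(x_i+\delta\zeta_i,x_j)-f_{ij}(x_i,x_j)|=2|\omega_{ij}|\ge1,$$
and so $|k_{ij}|\ge1-24\pi_0\ge1/2$. On the other hand, every $k_{ij}$ vanishes with probability at least $1-C\delta$. Hence the conditional variance $v$ of $g_i$ satisfies $cn\delta/\sqrt p\le v\le Cs^2$.

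Let $W$ be the difference of two conditionally independent copies of $g_i$. It is a sum of independent bounded centred terms, so $EW^4\le C(v^2+v)\le Cvs^2$. By the Cauchy–Schwarz inequality, still conditionally,
$$4E\min(g_i^2,s^2)\ge E\min(W^2,s^2)\ge\frac{(EW^2)^2}{EW^2+EW^4/s^2}\ge cv .$$
Summing over central $i$ gives $E\mathcal Q\ge cn^2\delta/\sqrt p$.

Next we prove concentration. Let $x_1',\dots,x_n'$ be an independent copy of the sample, and join two of the $2n$ points when they satisfy the relation defining $\chi_{ij}$. Let $N_l$ and $N_l'$ be the degrees of $x_l$ and $x_l'$ in this graph. The map $g\mapsto\min(g^2,s^2)$ is $2s$-Lipschitz and vanishes at zero. Replacing $x_l$ by $x_l'$ therefore changes $\mathcal Q$ by at most $Cs(N_l+N_l')$.

In $L^\nu$, the largest degree is at most $\Lambda^Cs^2$, by Rosenthal's inequality. The number of edges is at most $\Lambda^Cn^2\delta$, by Lemma A.1. The sum of the squared degrees is at most twice the product of these two variables, so (M2) gives
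$$\|\mathcal Q-E\mathcal Q\|_\nu\le\Lambda^Cs^2n\sqrt\delta\le\Lambda^C\Big(\frac1{n\sqrt\delta}+\sqrt\delta\Big)E\mathcal Q\le\Lambda^C\eta^{1/3}E\mathcal Q\le\frac{E\mathcal Q}{2e}.$$
Markov's inequality and a union bound prove (6).

*Step 4: fluctuations.* For the same pair of points, let
$$G=F^*(a',\omega')-F^*(a,\omega)=\sum_{i\ne j}f_{ij}(x_i^*,x_j^*).$$
Given $(x_i)$, its Hoeffding decomposition is $G-E^*G=G_1+G_2$. Since $f_{ij}(x,x')=f_{ji}(x',x)$, we have $G_1=2\sum_i(U_i-E^*U_i)$, where $U_i=g_i(\zeta_i)$ if $x_i$ moves and $U_i=0$ otherwise.

Condition $G-E^*G$ on a uniformly chosen subset of the $x_i^*$, and average over the subset. This operation is an $L^1$ contraction, and it produces $G_1/2+G_2/4$. Since $G_1=4(G_1/2+G_2/4)-(G_1+G_2)$,
$$E^*|G_1|\le5E^*|G-E^*G|.$$
Let $U_i'$ be conditionally independent copies of the $U_i$, and put $Z=\sum_i\min\{(U_i-U_i')^2,s^2\}$. Symmetrization and Khintchine's inequality give $E^*|G_1|\ge cE^*\sqrt Z$.

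Now $E^*Z\ge\pi_0\mathcal Q/2$, and the conditional variance of $Z$ is at most $s^2E^*Z$. If $\pi_0\mathcal Q\ge s^2$, the Paley–Zygmund inequality gives $E^*\sqrt Z\ge c\sqrt{\pi_0\mathcal Q}$. Under (6), the condition $\pi_0\mathcal Q\ge s^2$ holds once $\pi_0\ge\Lambda^C\eta^2$, because $\eta^2\ge1/n+1/(n^2t)$. In that case,
$$E^*(G-E^*G)_+=\tfrac12E^*|G-E^*G|\ge\Lambda^{-C_3}\sqrt{\pi_0}\,n\sqrt t.\tag{7}$$

*Step 5: conclusion.* The constants $C_1,C_2,C_3$ do not depend on $\pi_0$. Choose $\sqrt{\pi_0}=\Lambda^{C_4}\eta$, with $C_4$ so large that (7) applies and its right side is at least $(\Lambda^{C_1}+3)\sigma$. Since $\eta\le\Lambda^{-C'}$, we have $\pi_0\le1/48$ and $\beta=\Lambda^{C_2+2C_4}\eta\sigma\le\sigma$.

Let $\mathcal G$ be the event on which (5) and (6) hold. On $\mathcal E\cap\mathcal G$, form $G$ from $(\hat a,\hat\omega)$ and its competitor. Then $|E^*G|\le(\Lambda^{C_1}+2)\sigma$, and (7) gives $E^*G_+\ge\sigma$. Since $\max F^*\ge F^*(\hat a,\hat\omega)+G_+$, on $\mathcal G$ we have
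$$E^*\max F^*\ge\max F-\beta+\sigma\mathbb 1_{\mathcal E}.$$
Finally, $E\max F^*=E\max F$ and $|F|\le3n^2$. Taking expectations gives $\sigma\Pr(\mathcal E\cap\mathcal G)\le\beta+Cn^{-8}$, and hence $\Pr(\mathcal E)\le\Lambda^C\eta$. ∎

### A.4. Proof of Theorem 4.1

Given all the $(S_i,y_i)$, the $x_i$ are independent with laws $N(By_i,S_i^2(I-BB^\top))$. With probability at least $1-Cn^{-10}$, we have $\|P_nyy^\top\|\le2\gamma^{-2}$. The distributional hypotheses of Theorem 4.2 then hold with $\gamma^3/2$ in place of $\gamma$.

Moreover, $n^2\rho_n(a,b)=F(a,\omega(b))$. For Kendall's coefficient, $\omega_{ij}(b)=\operatorname{sgn}\{b^\top(y_i-y_j)\}$. For Spearman's, $\omega_{ij}(b)$ is $3/n$ times the difference between the midranks of $b^\top y_i$ and $b^\top y_j$. These arrays are determined by the faces of an arrangement of at most $n^2$ hyperplanes in $\mathbb R^q$, so there are at most $n^{Cq}$ of them. Almost surely, for every $b$, at most $q$ of the $b^\top y_i$ share a value. Each row thus has at most $n/3+2q\le n/2$ entries of modulus below $1/2$.

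Suppose $2t\le|\theta-\hat\theta|\le1$. Then $\min_\pm|a\pm\hat a|\ge t$, which forces $p\ge2$, or the same holds for $b$. Apply Theorem 4.2, and apply it again with $x$ and $y$ interchanged. For $t\le n^{-1/3}$, we get
$$\Pr\Big(\exists\theta:\ 2t\le|\theta-\hat\theta|\le1,\ \rho_n(\hat\theta)-\rho_n(\theta)\le\frac{\eta\sqrt t}n\Big)\le\Lambda^C\Big(\eta+\frac1{\sqrt n}+\frac1{n\sqrt t}\Big).\tag{8}$$

We may assume $\lambda\le1$. By Proposition 3.1(a) and (1), for every $k$,
$$|\hat\theta^{(-k)}-\hat\theta|\prec n^{-2/3}+\sqrt m/n\le2n^{-2/3}.$$
If this distance exceeds $An^{-2}$, it lies in $(2t,4t]$ for one of at most $C\log n$ values $t=2^{j-1}An^{-2}\le\Lambda^Cn^{-2/3}$, $j\ge0$. Since $\hat\theta^{(-k)}$ maximizes $\rho_{I_k^c}$, Lemma A.4 gives
$$\rho_n(\hat\theta)-\rho_n(\hat\theta^{(-k)})\prec\frac{\sqrt t}n\Big(\sqrt{mt}+\sqrt{\frac mn}+\frac1{n\sqrt t}\Big)\prec\frac{\sqrt t}n\big(\lambda^{1/2}+A^{-1/2}\big).$$
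Thus the event in (8) occurs with $\eta=\Lambda^C(\lambda^{1/2}+A^{-1/2})$. That event does not depend on $k$. Summing (8) over the values of $t$, and using $n^{-1/2}\le\lambda^{1/2}$, completes the proof. ∎

### A.5. Proofs of Theorems 5.1 and 5.2

We first account for the normalization in the Hilbert norm. The unit direction corresponding to $a$ has variate $a^\top x/|T_1^\top a|$, and similarly for $b$. Put
$$\mathcal N(a,b)=\Big(a\,\frac{|T_1^\top\hat a|}{|T_1^\top a|},\ b\,\frac{|T_2^\top\hat b|}{|T_2^\top b|}\Big),\qquad\theta_k=\mathcal N(\hat\theta^{(-k)}).$$
We have $\mathcal N(\hat\theta)=\hat\theta$, and the first two derivatives of $\mathcal N$ on $\Theta^+$ are bounded by $\Lambda^C$.

All the estimators lie within $O_\prec(n^{-1/2})$ of $\theta_0$. The sign conventions of Sections 3.1 and 3.2 therefore agree, and $\theta_k\in\Theta^+$. By scale invariance, $CV_r$ is the association of the sample $\{\theta_kz_i:i\in I_k,\ k\le K\}$. Lemma A.3(b) and the bounded differences inequality for $\rho_n(\theta_0)$ give $CV_r=\rho(\theta_0)+O_\prec(n^{-1/2})>0$. Hence $\hat r$ maximizes $CV_r$.

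**Proof of Theorem 5.1.** Apply Theorem 4.1 with $A=n^{2/3}$ to each of the at most $\Lambda^2$ candidates. Since $A^{-1/2}\le\lambda^{1/2}$, with probability at least $1-\Lambda^C\lambda^{1/2}$ all the distances $|\theta_k-\hat\theta|$ are at most $\Lambda^Cn^{-4/3}$. Lemma A.3(b) gives the first assertion.

On this event, $\hat r=r\ne r^*$ implies $\hat\rho_{r^*}-\hat\rho_r\le\Lambda^Cn^{-4/3}$. Work in the coordinates of $r^*$, and suppose without loss of generality that $p<p^*$. There is a deterministic unit vector $\ell\in\mathbb R^{p^*}\times\{0\}$ orthogonal to every $\theta$ belonging to the sieve $r$. The estimator from that sieve is a near-maximizer for $r^*$, so Proposition 3.1(a) gives
$$|\ell^\top\theta_0+P_n(\ell^\top H^{-1}\psi)|\le\Lambda^Cn^{-2/3}.\tag{9}$$
If $|\ell^\top\theta_0|\ge1/2$, this contradicts (1). Otherwise, the projection of $\ell$ on $\mathcal T$ has norm at least $1/2$. By Lemma A.2, $\ell^\top H^{-1}\psi$ then has variance at least $c$ and third absolute moment at most $C$. The Berry–Esseen theorem bounds the probability of (9) by $\Lambda^Cn^{-1/6}$. It remains to sum over $r$. ∎

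**Proof of Theorem 5.2.** (a) Let $t=\sqrt m/n\ge n^{-2/3}$, $P_k=P_{I_k}$ and $\Delta_k=\theta_k-\hat\theta$. Let $L$ be the deterministic matrix obtained from the derivative of $\mathcal N$ at $\hat\theta$ by replacing $\hat\theta$ with $\theta_0$ throughout. Then $\|L\|\le\Lambda^C$. Since $\mathcal N$ only rescales $a$ and $b$, the vector $L\vartheta-\vartheta$ is orthogonal to $\mathcal T$ for every $\vartheta$.

Using $P_{I_k^c}-P_n=-(P_k-P_n)/(K-1)$ and Proposition 3.1(a), we get
$$\Delta_k=-\frac1{K-1}LH^{-1}(P_k-P_n)\psi+O_\prec(n^{-2/3}).\tag{10}$$
In particular, $\Delta_k\prec t$, and the average $\bar\Delta$ of the $\Delta_k$ is $O_\prec(n^{-2/3})$.

Now $CV_r$ is the average of $V(\theta_{k_1},\theta_{k_2},\theta_{k_3})$ over the $K^3$ blocks $(I_{k_1},I_{k_2},I_{k_3})$. The same average at $(\hat\theta,\hat\theta,\hat\theta)$ is $\hat\rho_r$. Apply Lemma A.3(a) to each block, with $N=m^2$, and expand $M$ at $(\hat\theta,\hat\theta,\hat\theta)$. Writing $\partial_s$ for the gradient in the $s$th argument at this point, symmetry gives
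$$CV_r-\hat\rho_r=\frac3K\sum_k(P_k\partial_1g^\circ)^\top\Delta_k+\{\nabla\rho(\hat\theta)+6P_n\partial_2g^\circ\}^\top\bar\Delta+O_\prec\Big(t^2+\frac{\sqrt t}m+\frac1{m^2}\Big).$$
The last term is $O_\prec\{n^{-1}(K^{-1}+\lambda^{-3/4})\}$. The point $\theta_0$ maximizes the scale-invariant function $\rho$ on $\Theta^+$, so $\nabla\rho(\hat\theta)\prec n^{-1/2}$. The middle term is therefore $O_\prec(n^{-7/6})$, and $n^{-7/6}\le n^{-1}\lambda^{-1/2}$.

Let $\psi^+=3\partial_1g^\circ(\cdot;\theta_0,\theta_0,\theta_0)$. In the first term, replace $\hat\theta$ by $\theta_0$ and insert (10). By (1), the resulting error is $O_\prec(m^{-1/2}n^{-2/3})=O_\prec(n^{-1}\lambda^{-1/2})$. What remains is
$$-\frac1{K-1}\Big\{\frac1K\sum_k(P_k\psi^+)^\top LH^{-1}P_k\psi-(P_n\psi^+)^\top LH^{-1}P_n\psi\Big\}.\tag{11}$$
The vector $\psi^+$ is $(\varphi_1x,\varphi_2y)$ minus its mean. Thus $\psi^+-\psi$ is a function of $\theta_0z$, and it is uncorrelated with $\psi$ by Lemma A.2. Consequently,
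$$E(\psi^+)^\top LH^{-1}\psi=E\psi^\top LH^{-1}\psi=\tau_r.$$
The summands in (11) are independent, with mean $\tau_r/m$ and $L^\nu$ norm at most $\Lambda^C/m$. The last product in (11) is $O_\prec(1/n)$. By Rosenthal's inequality, (11) equals $-\tau_r/n+O_\prec(n^{-1}K^{-1/2})$. This proves (a).

(b) Work in the coordinates of $r^*$, and let $\theta'$ be the population maximizer in the sieve $r$, with $\theta'^\top\theta_0\ge0$. By Lemma A.2, $t=|\theta'-\theta_0|\le C\sqrt{R_r}$.

Since $\varphi$ is Lipschitz, the centred variable $\varphi_{\theta'}-\varphi_{\theta_0}$ has sub-Gaussian norm at most $Ct$. So its sample mean is $O(e_r)$ with probability at least $1-Cn^{-10}$. The remainder in (2) is also $O(e_r)$, because $\Lambda^C\sqrt t/n\le tn^{-1/2}+\Lambda^{2C}n^{-3/2}$. Hence
$$\rho_n(\theta')=\rho_n(\theta_0)-\rho(\theta_0)+\rho(\theta')+O(e_r).$$
Combine this with part (a), whose error is now $O(1/n)$, and with Proposition 3.1(b). Uniformly in $r\in\mathcal R$,
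$$CV_r=\{\rho_n(\theta_0)-\rho(\theta_0)+\rho_1\}-R_r+O(e_r),\qquad\mathcal L_r=R_r+O(e_r).$$
The term in braces does not depend on $r$, so $R_{\hat r}\le R_r+C(e_r+e_{\hat r})$ for every $r$. For $\epsilon'\in(0,1)$, we have $e_r\le\epsilon'R_r+2\log n/(\epsilon'n)$. Taking $\epsilon'$ to be a small multiple of $\epsilon$ completes the proof. ∎
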